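\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1}\quad}{\ \rule{0.5em}{0.5em}\medskip}
\def\P{{\mathbb P}}
\def\Q{{\mathbb Q}}
\def\E{{\bf E}}
\def\Eb{\overline{\bf E}}
\def\Var{{\rm Var}}
\def\Cov{{\rm Cov}}
\def\KL{{\rm KL}}
\def\F{{\mathcal F}}

\title{Optimal sequential tests for stratified samples of bounded random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given a bounded random variable $X$ on a population with $r$ strata, we test $H_0:\E(X)\le\mu$ sequentially, choosing the stratum of every draw in the light of the earlier ones. We determine the smallest expected sample size up to an additive constant. Let $\ell=\log(1/\alpha)$, where $\alpha$ is the significance level. If the alternative is known, the answer is $\ell/\Gamma$ for an explicit rate $\Gamma$, and a single test supermartingale attains it. If the alternative is unknown, the answer is $(\ell+\frac12\log\ell)/\Gamma$, and it drops back to $\ell/\Gamma$ when the optimal bet in some stratum is the whole capital. One test attains both values. The coefficient $\frac12$ is that of a one-parameter problem, whatever the number of strata. Tests that use only conditional means, as the usual test supermartingales do, can be forced to pay a coefficient arbitrarily close to $r/2$.

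The results answer a question of Hendriks, raised for financial audits, on how strata and stakes should be chosen.
\end{abstract}

\emph{Mathematics Subject Classification:} Primary 62L05, 62L10; Secondary 60G42, 62D05, 62G10

\emph{Keywords:} Sequential design, stratified sampling, hypothesis on mean, test supermartingale, second order optimality, Neyman allocation, audit sampling.

\section{Introduction}

Hendriks \cite{H} tests a hypothesis $\E(X)\le\mu$ about a positive random variable by multiplying factors $1-c+cX/\mu$. The product is the fortune of a gambler who stakes the fraction $c$ of his capital on each draw (see also \cite{WR}). For a stratified population Hendriks proposes to maintain one fortune for every vector of stratum means allowed by the hypothesis, and to reject when all of them are at least $1/\alpha$. He leaves open how to choose the strata and the stakes, either from prior ideas about the means and variances or from the sample collected so far. Union-intersection tests of this kind are developed in \cite{SS,SSS}, with election audits in view.

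The question belongs to Chernoff's sequential design of experiments \cite{C}. Put $\ell=\log(1/\alpha)$. To first order the best expected sample size in such problems is $\ell/\Gamma$, for a max-min divergence $\Gamma$, and it is attained by tracking an estimate of the optimal allocation \cite{GK}. See \cite{JK} for linear hypotheses in exponential families, \cite{AJG} for nonparametric families, and \cite{SWJ,DS} for recent work.

Less is known about the next term. For finitely many hypotheses it is treated in \cite{Ke,LL}. For one population in a one-parameter exponential family, Pollak \cite{P} showed that ignorance of the alternative adds $\frac12\log\ell$ to $\ell$. Orabona \cite{O} studies the choice of prior for betting tests of one bounded mean. For several adaptively sampled populations, the available rejection thresholds grow with the number of populations involved \cite{KK}. We know of no adaptive design for a continuum of hypotheses that has been proved optimal up to a bounded number of observations.

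This paper supplies one for the stratified mean. Section \ref{Known} gives a formula for $\Gamma$, for the optimal allocation and for the optimal stakes $c_1,\ldots,c_r\in(0,1]$. Our main result is a test of level $\alpha$, which knows nothing about the distributions in the strata,  whose sample size $N$ satisfies
\begin{equation}\label{main}
\Gamma\,\E(N)\le
\begin{cases}
\ell+\frac12\log\ell+O(1)&\text{if all }c_j<1,\\
\ell+O(1)&\text{if some }c_j=1,
\end{cases}
\qquad(\alpha\downarrow0).
\end{equation}
This holds under a mild condition, met by every finite population that violates $H_0$ and has no stratum on which $X$ vanishes identically. No test can improve the second line by more than a constant. No test can improve the first by more than a constant outside a small set of alternatives. We also show that the method of \cite{H}, with any choice of strata and stakes, cannot attain (\ref{main}) in general when $r\ge2$.

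The significance level of our test is guaranteed for each $\alpha\le1/e$, but (\ref{main}) is asymptotic. Its constants depend on the population and on $r$, and we have not tried to make them small.

We fix the notation. The strata have known weights $p_j>0$ with $\sum_jp_j=1$. A draw from stratum $j$ is distributed as $X_j$, which has law $P_j$ on $[0,1]$ and mean $\nu_j$. With $\nu=\sum_jp_j\nu_j$ and $0<\mu<1$, the null hypothesis is
$$H_0:\nu\le\mu .$$
An \emph{alternative} is a vector $P=(P_1,\ldots,P_r)$ with $\nu>\mu$. Sampling is with replacement. We assume $\ell\ge1$, and $\KL$ denotes Kullback-Leibler divergence.

\medskip\noindent\textbf{Example:} An auditor divides the items of a financial report over $r$ accounts, with shares $p_j$ of the total book value. Within an account an item is drawn with probability proportional to its book value, and $X$ is its audited value divided by its book value. Rejecting $H_0$ with $\mu=0.95$ certifies that the report is overstated by less than $5\%$. Each inspection is costly, and after each one the auditor decides which account to turn to next.
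\medskip

Section \ref{Tests} collects two tools. Section \ref{Known} treats a known alternative. In Section \ref{Unknown} we construct the test for an unknown alternative and prove that it has level $\alpha$, and in Section \ref{Behavior} we prove (\ref{main}). Section \ref{Lower} contains the lower bounds, and Section \ref{Audit} returns to the audit.

\section{Sequential tests}\label{Tests}

Think of an array of independent variables $X_{j,i}\sim P_j$, where the $i$-th draw from stratum $j$ reveals $X_{j,i}$. At time $k$ a \emph{selection rule} chooses a stratum $J_k$, using the past and possibly independent randomization, and the value $Y_k$ is observed. Let $\F_k$ be the information at time $k$. We write $n_j$ for the number of draws from stratum $j$ up to time $n$.

A \emph{test} is a selection rule together with a stopping time $N$ at which $H_0$ is rejected; $N=\infty$ means no rejection. The test has \emph{level} $\alpha$ if $\P\{N<\infty\}\le\alpha$ whenever $H_0$ holds. Upper bounds on the level will come from Ville's inequality \cite{V}.

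\begin{lemma}\label{Ville}
A nonnegative supermartingale with $M_0=1$ satisfies $\P\{\exists n:M_n\ge z\}\le1/z$ for $z>0$.
\end{lemma}

Lower bounds on the sample size will come from the following standard change of measure.

\begin{lemma}\label{change}
Let $\Q$ be a law of the experiment with $\Q\{N<\infty\}\le a$. Let $\P_t$ be laws under which $N<\infty$ a.s., with likelihood ratios $L^t_n$ with respect to $\Q$ on $\F_n$.

(a) We have $\P_t\{\log L_N^t\le z\}\le ae^z$ and $\E_t(\log L^t_N)\ge\log(1/a)$.

(b) Let $t$ be drawn from a density $\pi$, and let $\Eb$ denote the resulting expectation. If $g$ is a probability density determined by $\F_N$, then, provided the expectations exist,
$$\Eb(\log L_N^t)\ge\log(1/a)+\Eb\bigl(\log(g(t)/\pi(t))\bigr).$$
\end{lemma}

\begin{proof}
For $\F_N$-measurable $V\ge0$ we have $\E_t(V/L^t_N)\le\E_\Q(V;N<\infty)$. With $V=1$, the inequalities of Markov and Jensen give (a). Taking $V=g(t)$ and integrating over $t$ gives $\Eb\bigl(g(t)/(\pi(t)L_N^t)\bigr)\le a$, and Jensen's inequality gives (b).
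\end{proof}

\section{Test supermartingales for stratified samples}\label{Known}

For $s\ge0$ let
$$G_j(s)=\exp\E(\log(s+X_j))$$
be the geometric mean of $s+X_j$. It is continuous, and for $s>0$
\begin{equation}\label{derivatives}
G_j'(s)=G_j(s)\,\E\Bigl(\frac1{s+X_j}\Bigr),\qquad
G_j''(s)=-G_j(s)\,\Var\Bigl(\frac1{s+X_j}\Bigr).
\end{equation}
For $s=(s_1,\ldots,s_r)\in[0,\infty)^r$ define
\begin{equation}\label{gamma}
\gamma(s)=\log\frac{\sum_jp_jG_j(s_j)}{\mu+\sum_jp_js_j},\qquad
w_j(s)=\frac{p_jG_j(s_j)}{\sum_ip_iG_i(s_i)}.
\end{equation}

\begin{theorem}\label{oracle}
If $\nu>\mu$, then $\gamma$ has a unique maximizer $s^*$, and $\Gamma=\gamma(s^*)>0$. Suppose moreover that all $\nu_j>0$, and put
$$w_j=w_j(s^*),\qquad m_j=e^{-\Gamma}G_j(s_j^*)-s_j^*,\qquad c_j=\frac{m_j}{s_j^*+m_j}.$$
Then $m_j>0$, $\sum_jp_jm_j=\mu$, and the following hold.

(i) Every test of level $\alpha$ satisfies $\Gamma\,\E(N)\ge\ell$.

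(ii) If the strata are selected independently with probabilities $w_j$, then
$$M_n=\prod_{k=1}^n\bigl(1-c_{J_k}+c_{J_k}Y_k/m_{J_k}\bigr)$$
is a supermartingale under every law in $H_0$. The test that stops when $M_n\ge1/\alpha$ satisfies $\Gamma\,\E(N)\le\ell+\max_j\log(1-c_j+c_j/m_j)$.
\end{theorem}

\begin{proof}
We have $G_j(s)\le s+\nu_j$, and the difference tends to $0$ as $s\to\infty$. So the continuous function $e^\gamma$ exceeds $1$ somewhere and has upper limit at most $1$ at infinity. Hence $\gamma$ has a maximum $\Gamma>0$. A maximizer of $\gamma$ maximizes each of the functions $G_j(s)-e^\Gamma s$. By (\ref{derivatives}) such a function is strictly concave, unless $X_j$ is constant, in which case it has slope $1-e^\Gamma<0$. This gives uniqueness.

If $\nu_j>0$ then $G_j(s)/s\to\infty$ as $s\downarrow0$, so the maximum $e^\Gamma m_j$ of $G_j(s)-e^\Gamma s$ is positive. The identity $\sum_jp_jm_j=\mu$ restates $\gamma(s^*)=\Gamma$. The definition of $m_j$ and the condition $G_j'(s_j^*)\le e^\Gamma$ for a maximum read
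\begin{equation}\label{balance}
\E\Bigl(\log\frac{s_j^*+X_j}{s_j^*+m_j}\Bigr)=\Gamma,\qquad
\E\Bigl(\frac{s_j^*+m_j}{s_j^*+X_j}\Bigr)\le1,
\end{equation}
with equality in the second relation if $s_j^*>0$.

Let $Q_j$ have density $(s_j^*+m_j)/(s_j^*+x)$ with respect to $P_j$, with any missing mass placed at $0$. Mass can be missing only if $s_j^*=0$, so $Q_j$ has mean $m_j$ and $Q$ satisfies $H_0$. Moreover $\KL(P_j\|Q_j)=\Gamma$ for every $j$. If $\E(N)<\infty$, Wald's equation gives $\E(\log L_N)=\Gamma\,\E(N)$ for any selection rule, and Lemma \ref{change}(a) proves (i).

The factor in (ii) equals $(s_j^*+Y_k)/(s_j^*+m_j)$ when $J_k=j$, and $w_j$ is proportional to $p_j(s_j^*+m_j)$. Under a null law with stratum means $\mu_j$, the factor therefore has expectation
$$\frac{\sum_jp_j(s_j^*+\mu_j)}{\sum_jp_j(s_j^*+m_j)}\le1.$$
Under $P$ its logarithm has mean $\Gamma$ and is at most $\max_j\log(1-c_j+c_j/m_j)$. Apply Wald's equation at time $N\wedge n$ and let $n\to\infty$.
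\end{proof}

Note that $c_j=1$ exactly when $s_j^*=0$. Also, with random selection the minimization over stratum means in \cite{H} is unnecessary: the single vector $m$ suffices.

The ingredients of Theorem \ref{oracle} have precedents. The passage from $P_j$ to $Q_j$ is the duality of Honda and Takemura \cite{HT}. Equality of the divergences at the optimum appears for exponential families in \cite{JK}. Importance weighted bets are used for audits in \cite{SXL}.

\begin{remark}\label{converse}
Suppose $\sum_jp_jm_j=\mu$, and both relations in (\ref{balance}) hold with equality for some $s_j^*>0$ and some $\Gamma>0$. Then $\gamma(s^*)=\Gamma$ and $G_j'(s_j^*)=e^\Gamma$. By concavity, $s^*$ and $\Gamma$ are the maximizer and the maximum of $\gamma$.
\end{remark}

\subsubsection*{Dependence on the means and variances}

Suppose one knows only the means $\nu_j$ and bounds $\Var(X_j)\le\sigma_j^2$, where $0<\sigma_j^2\le\nu_j(1-\nu_j)$. Put $\tau_j=\nu_j+\sigma_j^2/\nu_j$. Hendriks \cite[Section 5]{H} shows that under these constraints $\E(\log(1-c+cX_j/m))$, for $0\le c<1$, is smallest for the law on $\{0,\tau_j\}$ with mean $\nu_j$. Hence the test of Theorem \ref{oracle}, designed for these two-point laws, obeys its bound for all laws with the given moments. By (i) it is minimax up to an additive constant.

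Writing $\mathcal B$ for the Bernoulli law, the design is found by solving
$$\KL\bigl(\mathcal B(\nu_j/\tau_j)\,\|\,\mathcal B(m_j/\tau_j)\bigr)=\Gamma,\qquad m_j<\nu_j,\qquad\sum_jp_jm_j=\mu,$$
and taking $c_j=(\nu_j-m_j)/(\tau_j-m_j)$ and $w_j\propto p_jm_j/c_j$. As $\mu\uparrow\nu$ we have $\nu_j-m_j\sim\sigma_j\sqrt{2\Gamma}$, and $w$ tends to Neyman's allocation $w_j\propto p_j\sigma_j$.

\section{A test for unknown distributions}\label{Unknown}

At time $n$, let $\hat G_j$, $\hat\gamma$ and $\hat w_j$ be the functions of Section \ref{Known} for the empirical laws of the strata. Our statistic is the estimated information, less a penalty for misallocation:
\begin{equation}\label{Z}
Z_n(s)=n\hat\gamma(s)-2\sum_jn_j\log\frac{n_j}{n\hat w_j(s)}.
\end{equation}
Let $R\ge2$ be an integer. We call $s$ \emph{$R$-admissible} at time $n$ if $1/R\le\hat\gamma(s)\le R$ and, for every $j$, we have $\ell/R\le n_j\le R\ell$ and one of the following:
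\begin{itemize}
\item $1/R\le s_j\le R$ and $\hat G_j'(s_j)=e^{\hat\gamma(s)}$;
\item $s_j=0$ and all observations from stratum $j$ are at least $1/R$.
\end{itemize}
Such an $s$ maximizes $\hat\gamma$ among the vectors with the same zero coordinates. Put $I(s)=1$ if all $s_j>0$, and $I(s)=0$ otherwise.

The statistic involves $r$ estimated stakes, and mixing over each of them would cost $\frac12\log\ell$. But by (\ref{balance}) all strata yield the same information per draw. Given the full null laws $Q_j$, this one number determines all the stakes, and a sample that suggests other stakes is extra evidence against $Q$. The next lemma turns this into an inequality. Its supermartingales depend on $Q$ and are used only in the proof. Related savings without adaptive sampling are known for exponential families \cite{CL}, and for one positive variable with a fixed sample size \cite{MR,ZD}.

\begin{lemma}\label{key}
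There is a constant $a_R$, depending only on $R$, such that for every selection rule, every $Q$ satisfying $H_0$ and every real $b$,
$$\P\bigl\{\exists n,\ \exists\,R\text{-admissible }s:\ Z_n(s)\ge b+\tfrac12I(s)\log\ell\bigr\}\le e^{ra_R-b}.$$
\end{lemma}

\begin{proof}
In this proof $C$ denotes constants depending only on $R$. Let $\mu_j$ be the mean of $Q_j$, and put $\epsilon=\ell^{-1/2}$ and $B=\log(1+R)$. For an admissible $s$, round $\hat\gamma(s)$ and each $s_j$ upward to multiples $\lambda$ and $t_j$ of $\epsilon$. We call $(\lambda,t)$ the \emph{cell} of $s$. Then $\lambda\in[1/R,R+1]$ and $t_j\in\{0\}\cup[1/R,R+1]$.

\emph{Step 1: a supermartingale for each cell.} Let
$$S_j=\{x\in[0,1]:t_j+x\ge1/R\},\qquad y_j(x)=\log\frac{t_j+x}{t_j+\mu_j}.$$
Cells with some $Q_j(S_j)=0$ almost surely do not occur, and we discard them. The measure $e^{y_j}Q_j$ on $S_j$ has mass at most $1$. Let $\kappa_j(t_j)$ be the mean of $y_j$ under its normalization, and let $d_j$ be $\lambda-\kappa_j(t_j)$ truncated to $[-1,1]$.

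Fix $\theta\in(0,2/B^2]$. To an observation $x$ from stratum $j$ assign the factor
$$1_{S_j}(x)\exp\Bigl\{y_j(x)+\theta d_j\bigl(y_j(x)-\kappa_j(t_j)\bigr)-\theta^2d_j^2B^2/8\Bigr\}.$$
On $S_j$ the function $y_j$ ranges over an interval of length at most $B$. Hoeffding's lemma \cite{Ho} states that a centered variable $V$ with such a range satisfies $\E(e^{hV})\le e^{h^2B^2/8}$. Applied under the normalization of $e^{y_j}Q_j$, it shows that the factor has $Q_j$-expectation at most $1$. So the product $M_n$ of the factors is a supermartingale for any selection rule.

\emph{Step 2: its size on the cell.} Let $s$ be admissible at time $n$, with cell $(\lambda,t)$. All observations from stratum $j$ then lie in $S_j$. Write $\hat\gamma=\hat\gamma(s)$, $\hat w_j=\hat w_j(s)$ and
$$h_j=e^{-\hat\gamma}\hat G_j(s_j),\qquad\delta_j=\log\frac{h_j}{s_j+\mu_j},\qquad v_j=\frac{p_j(s_j+\mu_j)}{\mu+\sum_ip_is_i}.$$
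By (\ref{gamma}) we have $\delta_j=\log(\hat w_j/v_j)$, and by $H_0$ we have $\sum_jv_j\le1$. With $u_j=n_j/n$,
\begin{align*}
n\hat\gamma+\sum_jn_j\delta_j-Z_n(s)&=\sum_jn_j\log\frac{u_j^2}{\hat w_jv_j}\\
&=2n\sum_ju_j\log\frac{2u_j}{\hat w_j+v_j}+2\sum_jn_j\log\cosh\frac{\delta_j}2 .
\end{align*}
The first sum is nonnegative, because $(\hat w+v)/2$ has total mass at most $1$. Put $\omega(z)=\min(z^2,|z|)$. Since $2\log\cosh(z/2)\ge\omega(z)/5$, we obtain
\begin{equation}\label{gain}
n\hat\gamma+\sum_jn_j\delta_j\ge Z_n(s)+\frac15\sum_jn_j\,\omega(\delta_j).
\end{equation}

Let $\bar y_j$ be the sample average of $y_j$ in stratum $j$. If $s_j=0$, then $\bar y_j=\hat\gamma+\delta_j$. If $s_j>0$, then admissibility and (\ref{derivatives}) show that $h_j$ is the sample harmonic mean of $s_j+X_j$. Thus $h_j$ and $s_j+\mu_j$ both lie in $[s_j,s_j+1]$, and $|\delta_j|\le B$. The function $z\mapsto\log(\hat G_j(z)/(z+\mu_j))$ equals $\hat\gamma+\delta_j$ at $s_j$ and $\bar y_j$ at $t_j$. Its derivative at $s_j$ is $1/h_j-1/(s_j+\mu_j)$, which is at most $R|\delta_j|$ in absolute value, and its second derivative on $[s_j,t_j]$ is bounded by $R^2$. Hence
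$$|\bar y_j-\hat\gamma-\delta_j|\le R\epsilon|\delta_j|+R^2\epsilon^2\le\tfrac1{10}\omega(\delta_j)+C\epsilon^2.$$
In both cases $e_j=\bar y_j-\lambda$ satisfies $|e_j|\le C(|\delta_j|+\epsilon)$, so $\omega(e_j)\le C(\omega(\delta_j)+\epsilon^2)$.

Now $d_j(\lambda-\kappa_j(t_j))\ge d_j^2$ and $|d_je_j|\le d_j^2/4+\omega(e_j)$. As $\theta B^2\le2$, the average logarithm of the factors in stratum $j$ is at least
$$\hat\gamma+\delta_j+\tfrac12\theta d_j^2-\bigl(\tfrac1{10}+C\theta\bigr)\omega(\delta_j)-C\epsilon^2.$$
Choose $\theta$, depending only on $R$, with $C\theta\le1/10$. Multiply by $n_j$, sum over $j$, and use (\ref{gain}) and $\ell/R\le n_j\le R\ell$. This gives
$$\log M_n\ge Z_n(s)+\frac\ell C\sum_jd_j^2-Cr .$$
By Lemma \ref{Ville}, the event of the lemma occurs within a given cell with probability at most
\begin{equation}\label{cell}
e^{Cr-b}\,\ell^{-I(t)/2}\prod_j\exp(-\ell d_j^2/C).
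\end{equation}

\emph{Step 3: summing over the cells.} For $t_j>0$ we have $S_j=[0,1]$ and
\begin{equation}\label{kappa}
\kappa_j(t_j)=\int\bigl(1+a(x-\mu_j)\bigr)\log\bigl(1+a(x-\mu_j)\bigr)\,Q_j(dx),\qquad a=\frac1{t_j+\mu_j}.
\end{equation}
The integral is convex in $a$ and vanishes at $a=0$. So $(z+\mu_j)\kappa_j(z)$ is nonincreasing in $z$. For positive grid points $z<z'$ it follows that
$$\kappa_j(z)-\kappa_j(z')\ge\kappa_j(z)\,\epsilon/(R+2).$$
Thus the values $\kappa_j(z)\ge1/(2R)$ are at least $\epsilon/C$ apart. The other values have $|d_j|\ge1/(2R)$, and there are at most $C\sqrt\ell$ grid points in all. Hence, for every $\lambda$,
\begin{equation}\label{sum}
\sum_{t_j>0}\exp(-\ell d_j^2/C)\le2\sum_{i\ge0}e^{-i^2/C}+C\sqrt\ell\,e^{-\ell/C}\le C .
\end{equation}

For the cells with $I(t)=1$, apply (\ref{sum}) in each coordinate. The remaining sum over $\lambda$ has at most $C\sqrt\ell$ terms, which cancels the factor $\ell^{-1/2}$ in (\ref{cell}).

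For the other cells, fix the set of zero coordinates, in one of fewer than $2^r$ ways, and let $j$ belong to it. Apply (\ref{sum}) in the positive coordinates. Since $\kappa_j(0)$ is a fixed number and the values of $\lambda$ are $\epsilon$ apart, $\sum_\lambda\exp(-\ell d_j^2/C)\le C$ as well. The other zero coordinates contribute factors at most $1$. In total we get at most $e^{Cr-b}$.
\end{proof}

\subsubsection*{The test}

\emph{Selection.} The first $k_0=r\lceil\sqrt\ell\,\rceil$ draws visit the strata cyclically, and so do all draws after time $\ell^2$. In between we track the estimated allocation, as in \cite{GK}. Let $\bar X_j$ be the sample means at time $n$. If $\sum_jp_j\bar X_j>\mu$, let $\hat s$ be the maximizer of $\hat\gamma$ and take the target allocation $\hat w(\hat s)$; otherwise take the target $p$. Then $J_{n+1}$ is a stratum for which $n_j/n$ lies furthest below its target.

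\emph{Stopping.} Reject $H_0$ as soon as, for some $R\ge2$, an $R$-admissible $s$ satisfies
\begin{equation}\label{stop}
Z_n(s)\ge\ell+\tfrac12I(s)\log\ell+ra_R+R\log2 .
\end{equation}
As a safeguard, reject also if all $n_j\ge1$ and
\begin{equation}\label{guard}
\sum_jp_j\Bigl(\bar X_j-\sqrt{\frac{\ell+\log(2rn_j(n_j+1))}{2n_j}}\Bigr)>\mu .
\end{equation}

\begin{theorem}\label{level}
This test has level $\alpha$. Under each alternative $\E(N^2)=O(\ell^4)$, so the test has power $1$.
\end{theorem}

\begin{proof}
Under $H_0$, Lemma \ref{key} shows that (\ref{stop}) ever holds with probability at most $\sum_{R\ge2}2^{-R}\alpha=\alpha/2$. By Hoeffding's inequality, (\ref{guard}) ever holds with probability at most $\sum_j\sum_{i\ge1}\alpha/(2ri(i+1))=\alpha/2$.

Now fix an alternative. For $n\ge C\ell^2$, with $C$ large, cyclic sampling ensures that $n_j\ge n/(2r)$ and that the square roots in (\ref{guard}) are less than $(\nu-\mu)/2$. Hoeffding's inequality then gives $\P\{N>n\}\le Ce^{-n/C}$.
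\end{proof}

\section{Behavior of the test}\label{Behavior}

Call an alternative \emph{regular} if $s_j^*+\min\operatorname{supp}P_j>0$ for every $j$. This implies $\nu_j>0$. Every alternative with all $s_j^*>0$ is regular. So is every alternative with finite supports and all $\nu_j>0$: an atom at $0$ gives $G_j(0)=0$, and then $m_j>0$ forces $s_j^*>0$.

In this section $P$ is a fixed regular alternative, and $C$ denotes constants depending only on $P$, $p$ and $\mu$.

\begin{lemma}\label{stable}
Let the laws $\hat P_j$ be concentrated on the supports of the $P_j$, with distribution functions uniformly within $\eta$ of those of the $P_j$. If $\eta$ is small enough, then $\hat\gamma$ has a maximizer $\hat s$ on $[0,\infty)^r$, and a maximizer $\tilde s$ among the vectors that vanish wherever $s^*$ does. For both $s=\hat s$ and $s=\tilde s$,
$$|s-s^*|+|\hat\gamma(s)-\Gamma|+|\hat w(s)-w|\le C\eta .$$
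\end{lemma}

\begin{proof}
Take a compact convex neighborhood $U$ of $s^*$ in $[0,\infty)^r$ on which each $s_j+\min\operatorname{supp}P_j$ is positive. Integration by parts shows that $\hat G_j-G_j$ and its derivative are $O(\eta)$ on $U$. The same then holds for $\hat\gamma-\gamma$, its gradient, and $\hat w(\cdot)-w(\cdot)$.

Each function $G_j(s)-e^\Gamma s$ is maximal at $s_j^*$ and has either a negative second derivative or a constant negative slope. So $\gamma(s)\le\Gamma-|s-s^*|^2/C$ on $U$, and there
$$\hat\gamma(s)-\hat\gamma(s^*)\le C\eta|s-s^*|-|s-s^*|^2/C .$$
The set $\{s:\hat\gamma(s)\ge\hat\gamma(s^*)\}$ is closed and contains $s^*$, and it is convex because the $\hat G_j$ are concave. For small $\eta$ it therefore lies within distance $C\eta$ of $s^*$. All claims follow.
\end{proof}

\begin{theorem}\label{ASN}
Under every regular alternative, the test of Section \ref{Unknown} satisfies
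$$\Gamma\,\E(N)\le\ell+\tfrac12I(s^*)\log\ell+O(1)\qquad(\alpha\downarrow0).$$
\end{theorem}

\begin{proof}
Let the selection rule run on after time $N$. Let $D_{j,i}$ be the supremum distance between the distribution function of $P_j$ and the empirical one of $X_{j,1},\ldots,X_{j,i}$. Put
$$\eta_n=\max_jD_{j,n_j},\qquad k_1=\Bigl\lceil\frac\ell{2\Gamma}\Bigr\rceil,\qquad k_2=\Bigl\lceil\frac{2\ell}\Gamma\Bigr\rceil,\qquad W=\max_j\max_{i\le k_2}iD_{j,i}.$$
We use the Dvoretzky-Kiefer-Wolfowitz inequality $\P\{D_{j,i}>z\}\le2e^{-2iz^2}$, see \cite{Ma}. Since $iD_{j,i}$ is a submartingale in $i$, Doob's inequality gives
\begin{equation}\label{Doob}
\E(W^2)\le C\ell .
\end{equation}

Fix a small $\eta>0$, and then take $\ell$ large; the constants $C$ do not depend on $\eta$. Let $\mathcal G$ be the event that $D_{j,i}\le\eta$ for all $j$ and all $i\ge\sqrt\ell$. The probability of its complement decays faster than any power of $\ell$. Until the last paragraph we work on $\mathcal G$.

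\emph{The allocation.} Let $k_0\le n\le k_2$. Tracking selects a stratum only if it is not above its target. So if $k+1\le n$ is the last time that tracking selected $j$, then by Lemma \ref{stable}
$$n_j\le k(w_j+C\eta_k)+1\le nw_j+Ck\eta_k+1 .$$
If there is no such time, then $n_j\le\sqrt\ell+1$. Since $\sum_j(n_j-nw_j)=0$, these upper bounds also give lower bounds. Therefore
$$\Xi_n:=\max_j|n_j-nw_j|+n\eta_n\le C\Bigl(\sqrt\ell+\max_{k_0\le k\le n}k\eta_k\Bigr).$$
In particular $\Xi_n\le C(\sqrt\ell+\eta n)$. For small $\eta$ this shows that $n_j\ge nw_j/2$ once $n\ge C\sqrt\ell$, and then $n\eta_n\le CW$. For smaller $n$ we have $n\eta_n\le C\sqrt\ell$. Hence
\begin{equation}\label{Xi}
\Xi_n\le C\bigl(\sqrt\ell+\min(\eta n,W)\bigr).
\end{equation}

\emph{The statistic.} Let $k_1\le n\le k_2$. The vector $\tilde s$ of Lemma \ref{stable} has the same zero coordinates as $s^*$, and in the other coordinates $\hat G_j'(\tilde s_j)=e^{\hat\gamma(\tilde s)}$. It is $R$-admissible for an $R$ that does not depend on $\ell$ or $n$. So the test has stopped by time $n$ if $Z_n(\tilde s)\ge b$, where
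$$b=\ell+\tfrac12I(s^*)\log\ell+ra_R+R\log2 .$$

The variables $\xi_k=\log(s^*_{J_k}+Y_k)-\log G_{J_k}(s^*_{J_k})$ are bounded martingale differences. Let $T_n$ be their partial sum and $\bar\xi_j$ their average within stratum $j$, so that $|\bar\xi_j|\le C\eta_n$. By Jensen's inequality,
$$n\hat\gamma(\tilde s)\ge n\hat\gamma(s^*)=n\Gamma+n\log\sum_jw_je^{\bar\xi_j}\ge n\Gamma+T_n+\sum_j(nw_j-n_j)\bar\xi_j .$$
The sum in (\ref{Z}) is at most $\sum_j(n_j-n\hat w_j(\tilde s))^2/(n\hat w_j(\tilde s))\le C\,\Xi_n^2/n$. Consequently
\begin{equation}\label{walk}
Z_n(\tilde s)\ge n\Gamma+T_n-C\,\Xi_n^2/n .
\end{equation}
As $|T_n|\le C\eta n$, inequalities (\ref{Xi}) and (\ref{walk}) give $Z_{k_2}(\tilde s)\ge k_2(\Gamma-C\eta)-C>b$. So $N\le k_2$ on $\mathcal G$.

\emph{Wald's equation.} Consider the bounded stopping time $N'=(N\wedge k_2)\vee k_1$. We claim that on $\mathcal G$
$$N'\Gamma+T_{N'}\le b+C(1+W^2/\ell).$$
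If $N'>k_1$, the test had not stopped at time $N'-1$. The claim then follows from (\ref{Xi}) and (\ref{walk}) at that time, since the increments of $T_n$ are bounded. If $N'=k_1$, the left side is at most $k_1(\Gamma+C\eta)\le\ell$.

Off $\mathcal G$ the left side is at most $C\ell$. Taking expectations, with $\E(T_{N'})=0$ and (\ref{Doob}), we get $\Gamma\,\E(N')\le b+O(1)$. Finally $N\le N'$ on $\mathcal G$, while $\E(N;\mathcal G^c)\to0$ by the Cauchy-Schwarz inequality and Theorem \ref{level}.
\end{proof}

\section{Lower bounds}\label{Lower}

If $I(s^*)=0$, Theorem \ref{ASN} matches Theorem \ref{oracle}(i): not knowing the alternative costs a bounded number of observations. We now turn to the case $I(s^*)=1$. The arguments follow the pattern of Pollak \cite{P} and Rissanen \cite{R}.

\subsubsection*{Arbitrary tests}

Let $Q_j$ be nondegenerate laws with means $m_j$ such that $\sum_jp_jm_j=\mu$. For $s>0$, the law with density $(s+x)/(s+m_j)$ with respect to $Q_j$ has divergence $\kappa_j(s)$ from $Q_j$, given by (\ref{kappa}) with $\mu_j=m_j$. The function $\kappa_j$ is smooth, has a negative derivative and tends to $0$. For $0<\lambda<\min_j\kappa_j(0+)$, let $P_j^\lambda$ be the law of this form whose divergence is $\lambda$.

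By Remark \ref{converse}, $P^\lambda$ is an alternative with $\Gamma=\lambda$ and $I(s^*)=1$. Conversely, the proof of Theorem \ref{oracle} shows that every alternative with $I(s^*)=1$ lies on such a curve.

\begin{theorem}\label{half}
For each compact interval $\Lambda\subset(0,\min_j\kappa_j(0+))$ there is a constant $C$ such that, for every $\alpha$, every test of level $\alpha$ and every real $z$, the set
$$A=\bigl\{\lambda\in\Lambda:\ \lambda\,\E_\lambda(N)\le\ell+\tfrac12\log\ell-z\bigr\}$$
has Lebesgue measure $|A|\le Ce^{-z}$.
\end{theorem}

\begin{proof}
Assume $|A|>0$ and let $\lambda\in A$. The increments of $\log L_n^\lambda$, taken with respect to $Q$, are bounded by some $B$, uniformly on $\Lambda$. By Lemma \ref{change}(a), $\P_\lambda\{N\le\ell/(2B)\}\le e^{-\ell/2}$.

If $N>\ell/(2B)$, some stratum has been sampled at least $i_0=\lceil\ell/(2Br)\rceil$ times. The mean of $P_j^\lambda$ is $m_j+\Var(Q_j)/(s+m_j)$, where $\kappa_j(s)=\lambda$. Its derivative in $\lambda$ is bounded away from $0$ on $\Lambda$. So the average of the first $i_0$ draws from any one stratum yields an estimator in $\Lambda$ with mean square error at most $C/\ell$.

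Use the first stratum for which this estimator is available at time $N$, and a fixed point of $\Lambda$ if there is none. Adding the errors over the strata, we obtain an $\F_N$-measurable $\hat\lambda$ with $\E_\lambda((\hat\lambda-\lambda)^2)\le C/\ell$.

Apply Lemma \ref{change}(b) with $\pi$ uniform on $A$ and $g$ the normal density with mean $\hat\lambda$ and variance $1/\ell$. All strata have divergence $\lambda$, so $\E_\lambda(\log L_N^\lambda)=\lambda\,\E_\lambda(N)$. Therefore
$$\ell+\tfrac12\log\ell-z\ge\Eb(\log L_N^\lambda)\ge\ell+\log|A|+\tfrac12\log\ell-C .$$
\end{proof}

\subsubsection*{Tests based on test supermartingales}

We say that a test is a \emph{martingale test} of level $\alpha$ if it keeps that level for dependent observations in $[0,1]$, as long as $\E(Y_k\mid\F_{k-1},J_k)=\mu_{J_k}$ for constants $\mu_j$ with $\sum_jp_j\mu_j\le\mu$. The test of Theorem \ref{oracle} has this property. So has the proposal in \cite{H}, for any selection rule and any predictable stakes, even if the stakes depend on the hypothesized means or are mixed over. In contrast, Lemma \ref{key} uses that the draws from a stratum are identically distributed. The next theorem shows that this cannot be avoided.

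\begin{theorem}\label{martingale}
Let $r\ge2$, and let $P$ be an alternative with $I(s^*)=1$ in which every $P_j$ has at least three support points. Let $\rho_j$ be the correlation of $\log(s_j^*+X_j)$ and $1/(s_j^*+X_j)$. For every $\varepsilon>0$ there is a smooth family of regular alternatives $P^t$, $t\in[-\tau,\tau]^r$, all with the same $\Gamma$ and with $P^0=P$, such that for all small $\alpha$ every martingale test of level $\alpha$ satisfies
$$\Gamma\,\Eb(N)\ge\ell+\Bigl(\frac12\sum_j(1-\rho_j^2)-\varepsilon\Bigr)\log\ell .$$
Here $\Eb$ includes the average over a uniformly distributed $t$.
\end{theorem}

\begin{proof}
\emph{The family.} Fix $j$ and put $f_c(x)=\log(1-c+cx/m_j)$. Let $U$ and $V$ be $f_c$ and $\partial f_c/\partial c$ at $c=c_j$. They are bounded affine functions of $\log(s_j^*+x)$ and $1/(s_j^*+x)$ respectively, and $\rho_j^2<1$ because there are three support points. Under $P_j$ we have $\E(U)=\Gamma$ and $\E(V)=0$. The function
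$$\phi=V-\frac{\Cov(U,V)}{\Var(U)}(U-\Gamma)$$
satisfies $\E(\phi)=\E(\phi U)=0$ and $\E(\phi^2)=\E(\phi V)=(1-\rho_j^2)\E(V^2)$.

Give $P_j$ the density $1+u\phi+\chi\cdot(U-\Gamma)$. Then $\max_c\E(f_c)$ is smooth in $(u,\chi)$ near the origin, where its partial derivatives are $0$ and $\Var(U)$. By the implicit function theorem there is a smooth $\chi(u)=O(u^2)$ that keeps the maximum equal to $\Gamma$. Call the resulting laws $P_j^u$ and their optimal stakes $c_j(u)$.

Since $\partial^2f_c/\partial c^2=-V^2$ at $c_j$, we have $c_j'(0)=\E(\phi V)/\E(V^2)=1-\rho_j^2$. As $u,u'\to0$, Taylor's formula gives
\begin{align*}
\Gamma-\E_u(f_{c_j(u')})&\sim\tfrac12(1-\rho_j^2)^2\,\E(V^2)(u-u')^2,\\
\KL(P_j^u\|P_j^{u'})&\sim\tfrac12(1-\rho_j^2)\,\E(V^2)(u-u')^2 .
\end{align*}
Put $\beta_j=\max(0,1-\rho_j^2-\varepsilon/r)$. For small $\tau$ and $|u|,|u'|\le\tau$ it follows that
\begin{equation}\label{regret}
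\E_u(f_{c_j(u')})\le\Gamma-\beta_j\,\KL(P_j^u\|P_j^{u'}).
\end{equation}
Let $P^t=(P_1^{t_1},\ldots,P_r^{t_r})$. By Remark \ref{converse} it is regular, with rate $\Gamma$. From here on we may assume that $\Gamma\,\Eb(N)\le\ell+r\log\ell$, since otherwise there is nothing to prove.

\emph{A dependent null law.} Let $t$ be uniform. Given $\F_{k-1}$ and $J_k=j$, the law $\bar P_k$ of $Y_k$ is a mixture of the $P_j^u$. By concavity its optimal stake lies in the range of $c_j(\cdot)$; write it as $c_j(u_k)$. The first order condition for this stake says that $\exp(-f_{c_j(u_k)})\bar P_k$ is a probability law with mean $m_j$.

Under the process with these conditional laws, a martingale test rejects with probability at most $\alpha$. The log likelihood ratio of the mixture to this process is $\sum_kf_{c_{J_k}(u_k)}(Y_k)$. So Lemma \ref{change}(a), Wald's equation and (\ref{regret}) give
\begin{equation}\label{loss}
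\ell\le\Gamma\,\Eb(N)-\sum_j\beta_jK_j,\qquad
K_j=\Eb\Bigl(\sum_{k\le N,\ J_k=j}\KL(P_j^{t_j}\|P_j^{u_k})\Bigr).
\end{equation}
It remains to prove that $K_j\ge(\frac12-o(1))\log\ell$.

\emph{Every stratum is sampled often.} Let $N_i$ be the number of draws from stratum $i$ at time $N$. Take $m'$ close to $m$ with $\sum_ip_im_i'=\mu$, and put
$$\Gamma_i'=\max_c\E_{t_i}\bigl(\log(1-c+cX_i/m_i')\bigr).$$
Dividing $P_i^{t_i}$ by the optimal factor gives a law with mean $m_i'$. The log likelihood ratio to this null law at time $N$ is $\sum_iN_i\Gamma_i'$ plus a stopped martingale with second moment $O(\ell)$. By Lemma \ref{change}(a),
$$\sum_iN_i\Gamma_i'\ge\ell-o(\ell)\quad\text{in probability.}$$
For $m'=m$ this says $\Gamma N\ge\ell-o(\ell)$. With our bound on $\Eb(N)$, it follows that $\Gamma N/\ell\to1$ in probability.

Next take $m_j'<m_j$ and $m_i'>m_i$ for $i\ne j$. Then $\Gamma_i'\le\Gamma-\delta$ for $i\ne j$, with some $\delta>0$ independent of $t$, while $\Gamma_j'$ is bounded. Hence $N_j\ge\ell/C$ with probability tending to $1$, for a constant $C$.

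\emph{The cost of learning $t_j$.} The mean of $\phi$ under $P_j^u$ has a positive derivative in $u$. So the first $\lfloor\ell/C\rfloor$ draws from stratum $j$ give an estimator that, with probability tending to $1$, is available at time $N$ and lies within $\ell^{-1/2}\log\ell$ of $t_j$. Let $\pi$ be the uniform density of $t_j$. Let $g$ be the average of $\pi$ and the uniform density on the interval of that radius around the estimate, or $g=\pi$ if there is no estimate. Then
$$\Eb\bigl(\log(g(t_j)/\pi(t_j))\bigr)\ge(\tfrac12-o(1))\log\ell .$$

Condition on the $t_i$ with $i\ne j$. Let $\Q$ be the law under which stratum $i\ne j$ follows $P_i^{t_i}$ and a draw from stratum $j$ at time $k$ follows $P_j^{u_k}$. It does not depend on $t_j$. Apply Lemma \ref{change}(b) with $a=1$, and average over the other coordinates. The left side becomes $K_j$, so $K_j\ge(\frac12-o(1))\log\ell$. Insert this in (\ref{loss}).
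\end{proof}

\begin{remark}
The $\rho_j$ can be arbitrarily small. Let every $P_j$ give mass $\eta$ to $0$ and mass $(1-\eta)/2$ to each of $\frac12$ and $1$. Let $\mu+\eta$ be the harmonic mean of $\eta+X_j$, so that $s_j^*=\eta$ by Remark \ref{converse}. As $\eta\downarrow0$, the variance of $1/(\eta+X_j)$ is of order $1/\eta$, that of $\log(\eta+X_j)$ has a positive limit, and their covariance is $O(\log(1/\eta))$. So the coefficient in Theorem \ref{martingale} approaches $r/2$. On the same compact families the constants in the proof of Theorem \ref{ASN} can be chosen uniformly, and our test pays only $\frac12$.
\end{remark}

\section{Application in audit sampling}\label{Audit}

Return to the example of the Introduction, with $\mu=0.95$ and $\alpha=0.05$. Suppose that $2\%$ of the book value is wholly fictitious and the rest is correct. Without stratification $\Gamma\approx0.01214$, and by Theorem \ref{oracle}(i) every test needs more than $246$ draws on average.

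Suppose now that the errors all lie in an account that holds one fifth of the book value. Then $p=(0.8,0.2)$, $X_1=1$ and $X_2\sim\mathcal B(0.9)$. Theorem \ref{oracle} gives
$$\Gamma\approx0.02007,\qquad m\approx(0.980,\,0.829),\qquad c\approx(1,\,0.41),\qquad w\approx(0.66,\,0.34),$$
and its test needs between $149$ and $154$ draws on average. Neyman's allocation would ignore the first account, whose variance is zero. The optimal test spends two thirds of its draws there, because it has to exclude rare errors in it.

In this example $c_1=1$. The same is true of any account in which no item is wholly fictitious and the ratio of the geometric to the harmonic mean of $X$ is at most $e^\Gamma$. For a finite population, one such account suffices for the second line of (\ref{main}). An auditor who knows nothing about the errors then needs, as $\alpha\downarrow0$, only a bounded number of draws more on average than one who knows their distribution in every account.

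\end{document}
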